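# A Threshold for Shared Measurements in Blind Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind compressed sensing (BCS) asks for $k$-sparse signals to be recovered from a few linear measurements each, when their $d\times m$ dictionary is unknown. Aghagolzadeh and Radha proposed hybrid sensors, in which some rows are common to all signals and the others vary. We determine what the common rows are worth. With about $k^2$ of them, a polynomial-time algorithm recovers an incoherent dictionary and every signal to arbitrary precision from $(1+o(1))md$ scalar measurements in total. This matches the number of unknowns in the dictionary. Conversely, we prove a lower bound against low-degree polynomial estimators for every non-adaptive linear design. If the sensors overlap in $\omega\ll k^2$ dimensions, such estimators learn essentially nothing about the unmeasured part of a signal from fewer than about $(mk/\omega)^2$ signals. For an orthonormal basis and $k^2\ll p\le\sqrt d$ measurements per signal, hybrid sensors therefore need about $d^2/p$ signals. Independent Gaussian sensors need about $d^4k^2/p^4$ in the low-degree model, and a polynomial-time algorithm attains this number. The separation is computational, since exhaustive search succeeds with either design at about $d^2/p$ signals.

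## I. Introduction

A signal $y\in\mathbb R^d$ has a *sparse representation* in a dictionary $A\in\mathbb R^{d\times m}$ if $y=Ax$ for a vector $x$ with about $k$ non-zero entries. When $A$ is known and incoherent, compressed sensing recovers $y$ efficiently from $O(k\log m)$ random measurements [19]. *Dictionary learning* starts instead from fully observed signals $Y=AX$ and looks for both factors.

*Blind compressed sensing* [2] has neither advantage. The dictionary is unknown, and each column $y_j$ is seen only through $\Phi_jy_j$. The sensors $\Phi_j$ must vary, or part of $A$ is never measured. Aghagolzadeh and Radha [1] suggested that they should not vary completely, and introduced sensors with a fixed part and a varying part. Their analysis leaves two questions. Can this design make BCS both efficient and economical in data? Is the fixed part needed, or is it only a device of the proof?

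**Summary of Contributions.** We show that $k^2$ common rows, up to logarithmic factors, allow perfect recovery in polynomial time at the parameter count, with leading constant one. The dictionary may be highly overcomplete, and the non-zero coefficients may be arbitrarily small. We then show that the scale $k^2$ cannot be lowered by any non-adaptive design if the decoder is a low-degree polynomial. For independent Gaussian sensors and orthonormal bases, we show that this lower bound has the right order. The lower bound is an unconditional theorem about polynomials. Like other low-degree bounds, it is evidence, and not proof, of hardness for all efficient algorithms.

### A. Prior Art on BCS

Gleichman and Eldar [2] use a single sensor and constrain the dictionary. Silva et al. [3] use varying sensors for a union of disjoint subspaces. For unconstrained dictionaries, [1] gives uniqueness bounds proportional to $\binom mk^2$ signals for independent sensors and to $\binom mk$ signals for hybrid ones. It also adapts the clustering algorithm of [6], with an error that decreases polynomially in the number of signals. Tachella, Chen and Davies [4] identify general signal models from several sensors, without bounds on samples or time. Nguyen, Soni and Hegde [5] learn dictionaries from incomplete signals, using complete ones for initialization. We know of no earlier efficient guarantee at the parameter count, and of no earlier computational lower bound covering all sensor designs.

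Our algorithm builds on work for complete data. Thresholded inner products come from [6], [7], and reweighted covariances from [8], [9]. Projected updates appear in [8], and iterative thresholding inside the update appears in [10]. The main guarantees of [8] assume $m=O(d)$ and coefficients bounded away from zero, and use $\tilde O(mk)$ samples. We need to remove all three restrictions. Using common measurements for one factor and varying ones for the other is familiar from low-rank imaging [11].

Our lower bound uses the low-degree estimation framework and the cumulant viewpoint of Schramm and Wein [12], in a dual form as in [13]. Related computational thresholds are known for a single sparse vector planted in a subspace [14]. Our model has no additive noise, and its atoms are dependent. We handle the dependence with Schwinger–Dyson equations for the orthogonal group, a standard tool [15].

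Section II defines the problem and Section III states the results. Section IV proves the lower bound and its tightness. Section V gives the algorithm for hybrid measurements, and Section VI concludes.

### B. Notation

Columns of $A$ are written $a_i$, and likewise for other matrices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $B_S$ for the columns of $B$ indexed by $S$. Put
$$L=\log m,\qquad \rho=k/m,\qquad \varepsilon=L^{-10}.$$
We assume that $d\le m$ and that $m$ is large. The symbol $\lesssim$ hides an absolute constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(L^2)}$.

We use two inequalities [18] for sums of independent random matrices $Z_j$ of polynomial size with $\|Z_j\|\le b$.

- *Bernstein.* If $\sum\mathbb EZ_jZ_j^T$ and $\sum\mathbb EZ_j^TZ_j$ have norm at most $v$, then w.o.p. $\sum Z_j$ is within $O(L\sqrt v+L^2b)$ of its mean.
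- *Chernoff.* If $Z_j\succeq0$ and $\sum\mathbb EZ_j\succeq vI$ with $v\ge L^2b$, then w.o.p. $\sum Z_j\succeq vI/2$.

## II. BCS Problem Definition

**Sparse coding model.** Let $Y=AX\in\mathbb R^{d\times n}$. The entries of $X$ are independent. Each is zero with probability $1-\rho$ and is otherwise uniform on $[-1,1]$. Thus $k$ is the mean sparsity, whereas [1] fixes the sparsity exactly.

**Dictionaries.** We call $A$ *regular* if every entry of $A^TA-I$ is smaller than $\varepsilon/k$ in absolute value and $\|A\|<\varepsilon\sqrt m/k$. A *random frame* consists of the first $d$ rows of $\sqrt{m/d}\,O$, where $O$ is a Haar-distributed $m\times m$ orthogonal matrix. For $m=d$ this is a random orthonormal basis.

The norm of a random frame is $\sqrt{m/d}$, and by concentration of random projections the entries of $A^TA-I$ are $O(L/\sqrt d)$ w.o.p. It is therefore regular w.o.p. when $d\ge k^2L^{23}$.

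**Linear measurement.** A *design* is a list of sensors $\Phi_j$ of ranks $p_j\ge1$, chosen independently of $(A,X)$. Let $P_j$ be the orthogonal projector onto the row space of $\Phi_j$. The *overlap* of two sensors is $\operatorname{tr}(P_jP_l)$.

**Hybrid Gaussian measurement [1].** Here $\Phi_j^T=[F^T,V_j^T]$. The common part $F$ has $p_f$ rows, each $V_j$ has $p_v$ rows, and $p=p_f+p_v\le d$. All entries are independent standard Gaussians. The case $p_f=0$ gives *independent* sensors.

**BCS problem.** Recover $Y$ from the sensors and the vectors $\Phi_jy_j$, given $m$ and $k$. An algorithm achieves *perfect recovery in polynomial time* if, from one fixed data set and for every $t$, it computes $Y$ to accuracy $2^{-t}$ in $\mathrm{poly}(m,n,t)$ arithmetic operations.

**Low-degree estimators.** An estimator has *degree $D$* if it is a polynomial of degree at most $D$ in the measurements. Its coefficients may depend arbitrarily on the sensors. Polylogarithmic degree is a standard proxy for polynomial time [12]. The back-projection $P_jy_j$ has degree one, and for a random frame its relative mean squared error is $1-p_j/d$.

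## III. Main Results

The benchmark is $md$ scalar measurements. Indeed, suppose that $X$ has rank $m$ and $\sum p_j<md$. Then some $E\neq0$ satisfies $\Phi_jEx_j=0$ for all $j$. Adding a small multiple of $E$ to a regular $A$ keeps it regular, preserves the measurements and changes $Y$. Hybrid sensors reach this benchmark efficiently.

**Theorem III.1.** *Let $A$ be regular and $k\ge L^2$. Use hybrid Gaussian measurements with $p_v\ge1$ and*
$$p_f\ge k^2L^{22},\qquad \max\{mL^{22},\ m\lceil d/p_v\rceil\}\le n\le m^{10}.$$
*With probability $1-O(1/m)$, the algorithm of Section V achieves perfect recovery of $Y$ in polynomial time. It also recovers $A$ and $X$ up to permutation and scaling. The same holds if all but the first $\lceil mL^{22}\rceil$ signals use only the first $p_0=\lceil CkL\rceil$ rows of $F$, for an absolute constant $C$.*

**Corollary III.1.** *For regular $A$ and $k\ge L^2$, perfect recovery in polynomial time is possible from $(1+o(1))md$ measurements in total in each of the following cases.*

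*(a) Every signal receives $p$ measurements, where $k^2L^{23}\le p\le d/L^{22}$.*

*(b) We have $d\ge k^2L^{45}$, and the signals receive $O(kL^2)$ measurements on average and $O(k^2L^{22})$ at most.*

Both parts follow by taking $p_f=\lceil k^2L^{22}\rceil$ and $n=m\lceil d/p_v\rceil$. In (a), take $p_v=p-p_f$. In (b), take $p_v=\lceil kL^2\rceil$ and use the last sentence of the theorem.

### A. BCS with too few shared measurements

**Theorem III.2.** *There is an absolute constant $C$ with the following property. Let $A$ be a random frame and fix any design. Let $\lambda$ satisfy*
$$\operatorname{tr}(P_jP_l)\le\lambda\sqrt{p_jp_l}\quad(j\ne l),\qquad \lambda\min_jp_j\ge k/m,$$
*and put $\tau=\lambda^2\sum_jp_j^2/(mk)^2$. Suppose that $D\ge2$ and*
$$\max\Big\{\frac1k,\ \frac{\lambda\max_jp_j}{k^2},\ \tau\Big\}\le D^{-C}.$$
*Then, for every $j$ and every estimator $f$ of degree $D$,*
$$\mathbb E|f-y_j|^2\ge(1-p_j/d-\tau)\,\mathbb E|y_j|^2 .$$

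The value $\lambda=1$ is valid for every design. For sensors of equal rank and overlap $\omega$, we have $\tau=n/(mk/\omega)^2$. We say that degree $D$ *fails* if no such estimator improves on the relative error of back-projection by more than $o(1)$.

**Corollary III.2.** *Fix $c>0$. Let $A$ be a random frame and $k\ge m^c$. There is $c'>0$ such that degree $m^{c'}$ fails in each of the following cases.*

*(a) The design is arbitrary, with $\max p_j\le k^2m^{-c}$ and $\sum p_j\le m^{2+c/2}$.*

*(b) The design is hybrid Gaussian with $k\le p\le d/2$ and*
$$\omega:=p_f+p^2/d\le k^2m^{-c},\qquad n\le m^{-c/2}(mk/\omega)^2 .$$
*Here the conclusion holds w.o.p. over the sensors.*

By (a), low-degree recovery near the parameter count requires some signals to receive about $k^2$ measurements. Since $\omega\le2p$, the range in (b) contains every $n\le m^{c/2}md/(2p)$. So when $p\ll k\sqrt d$, varying rows cannot replace the $k^2$ common ones.

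The bound for independent sensors has the right order.

**Theorem III.3.** *Let $m=d$, let $A$ be orthogonal and let $k\ge L^2$. Use independent Gaussian sensors with $kL^3\le p\le\sqrt d$. If $L^{12}d^4k^2/p^4\le n\le d^{10}$, a polynomial-time algorithm returns $\hat Y$ with $\|\hat Y-Y\|_F=o(\|Y\|_F)$ with probability $1-o(1)$.*

For example, let $m=d$, $k=d^{0.1}$ and $p=d^{0.25}$. Independent sensors have their low-degree threshold at $d^{3.2+o(1)}$ signals. Making a vanishing fraction of their rows common gives perfect recovery from $(1+o(1))d^{1.75}$ signals.

**Remark.** Independent sensors do not lack information, as a standard dimension count shows (compare [17]). Fix $Y$ with $2k$-sparse codes and a set $J$ of columns. Consider the triples $(A',X'_J,\Phi_J)$ with $2k$-sparse codes such that $A'x'_j\ne y_j$ and $\Phi_j(A'x'_j-y_j)=0$ for all $j\in J$. They form a semialgebraic set of dimension at most $md+|J|(2k+pd-p)$. Its projection to $\Phi_J$ is null when $|J|(p-2k)>md$. Hence, for $p>2k$, every consistent factorization almost surely recovers all but $md/(p-2k)$ signals.

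## IV. Proofs

For Theorem III.2 we may take $j=1$ and rescale the dictionary. Let $o_1,\dots,o_m$ be the columns of $\sqrt m\,O$ and put $\bar y_j=\sqrt m\,Ox_j$. View $\mathbb R^d$ as a subspace of $\mathbb R^m$. Then $y_j$ is the projection of $\bar y_j$ onto $\mathbb R^d$, the data are $P_j\bar y_j$, and $\mathbb E\bar y_j\bar y_j^T=(k/3)I$. Define
$$\alpha_j=\sqrt{\lambda p_j}/k,\qquad \beta_j=\max\{\alpha_j,k^{-1/2}\},\qquad\beta=\max_j\beta_j .$$
The hypotheses give $\beta^2\le D^{-C}$ and, because $\lambda p_j\ge k/m$,
$$\beta_j^2\le m\alpha_j^2,\qquad \rho\beta_j^4\le\alpha_j^2. \tag{1}$$
Also $\tau=\sum_j\rho^2\alpha_j^4$.

We need three lemmas, which are proved in the Appendix. Put $Z_r(u)=\sum_i\langle o_i,u\rangle^r$. Let $s\ge2$, let $r_1,\dots,r_s\ge4$ be even, and suppose $R=\sum r_a$ satisfies $4(R+1)\le m$. Let $K(u_1,\dots,u_s)$ be the joint cumulant of $Z_{r_1}(u_1),\dots,Z_{r_s}(u_s)$. By orthogonal invariance, $K$ is a polynomial in the inner products $g_{ab}=\langle u_a,u_b\rangle$. This polynomial is unique because $s\le m$.

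**Lemma IV.1.** *The absolute values of the coefficients of $K$ sum to at most $m(4R)^R$.*

A monomial of $K$ is a multigraph on $\{1,\dots,s\}$ with degrees $r_a$, in which $g_{aa}$ is a loop. Call it *proper* if every vertex has at least four half-edges outside loops.

Assign a signal index $j_a$ to each vertex $a$. A half-edge at $a$ has weight $\sqrt{\alpha_{j_a}}$ if its other end carries a different signal index, and weight $\sqrt{\beta_{j_a}}$ otherwise. The weight of a monomial is the product over its half-edges. Let $\|K\|_w$ be the sum of the absolute coefficients multiplied by these weights.

**Lemma IV.2.** *$\|K\|_w\le mR^{4R}w_{\max}$, where $w_{\max}$ is the largest weight of a proper monomial.*

The last lemma replaces the Gaussian integration by parts that is available in noisy models. Let $\eta=(\eta_{ij})$ be variables indexed like $X$. For a polynomial $G=\sum_\gamma G_\gamma\eta^\gamma$ with scalar or vector coefficients, put
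$$\|G\|_*^2=\sum_\gamma|G_\gamma|^2\rho^{-|\operatorname{supp}\gamma|}.$$

**Lemma IV.3.** *There is a linear map $G\mapsto H_G(X)$ such that $\mathbb E[G(\nabla_X)g(X)]=\mathbb E[H_G\,g(X)]$ for all polynomials $g$ of degree at most $D$. Moreover:*

*(i) If $G$ is homogeneous of degree $e$, then $\mathbb E|H_G|^2\le(2D^8)^e\|G\|_*^2$.*

*(ii) If no monomial of $G$ uses the same set of variables as a monomial of $G'$, then $\mathbb E\langle H_G,H_{G'}\rangle=0$.*

*(iii) If $G$ is homogeneous of degree $e-2$ and $q$ is a quadratic form, then $\|Gq\|_*\le e\|G\|_*\|q\|_*$.*

**Proof of Theorem III.2.** Let $Q$ project onto the part of $\mathbb R^d$ that $\Phi_1$ does not measure. We construct a random vector $H$ such that
$$\mathbb E\langle Q\bar y_1,f\rangle=\mathbb E\langle H,f\rangle\ \text{ for all $f$ of degree $D$},\qquad \mathbb E|H|^2\le\tau kd/3. \tag{2}$$
This suffices, since applying (2) to $Qf$ gives
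$$\mathbb E|f-y_1|^2\ge\mathbb E|Qf-Q\bar y_1|^2\ge\mathbb E|Q\bar y_1|^2-\mathbb E|H|^2\ge\tfrac k3(d-p_1-\tau d).$$

*Step 1: cumulant expansion.* Let $\Psi(\theta)=\log\mathbb E\exp\sum_j\langle\theta_j,\bar y_j\rangle$, and let $\partial_j$ be the gradient in $\bar y_j$. Every scalar polynomial $g$ satisfies
$$\mathbb E[\bar y_1g]=\mathbb E[(\nabla_{\theta_1}\Psi)(\partial)\,g]. \tag{3}$$
To see this, compare Taylor coefficients in $\nabla_{\theta_1}e^\Psi=e^\Psi\nabla_{\theta_1}\Psi$.

Write $\log\mathbb Ee^{tx_{ij}}=\sum_{r\text{ even}}c_rt^r$. This function equals $\log(1+\rho(\sinh t/t-1))$ and has modulus at most $\rho$ on the complex unit disc. Hence $|c_r|\le\rho$. Averaging first over $X$ and then over $O$ gives
$$\Psi=\sum_{s\ge1}\frac1{s!}\sum_{(j_a,r_a)_{a\le s}}\Big(\prod_ac_{r_a}\Big)\operatorname{cum}\big(Z_{r_1}(\theta_{j_1}),\dots,Z_{r_s}(\theta_{j_s})\big). \tag{4}$$

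Apply $Q$ to (3), with $g$ a polynomial of degree at most $D$ in the data. On such polynomials $\partial_j=P_j\partial_j$, so $Q\partial_1=0$. Let $J$ be the set of signal indices in a term of (4). Terms with $1\notin J$ have zero gradient. Terms with $J=\{1\}$ have gradient parallel to $\theta_1$ and contribute nothing. Since $Z_2(u)=m|u|^2$ is deterministic, cumulants with $s\ge2$ and some $r_a=2$ vanish. We are left with the terms in which
$$1\in J,\qquad |J|\ge2,\qquad \text{all }r_a\ge4,\qquad R\le D+1.$$
The lemmas apply to these because $m\ge k\ge D^C$.

*Step 2: passing to the coefficients.* Condition on $O$ and write $\eta_j=\nabla_{x_j}$, so that $\partial_j=O\eta_j/\sqrt m$. The following identities hold on polynomials in the data, a class that is closed under $\partial$:
$$\langle\partial_j,\partial_l\rangle=\frac{\eta_j^TO^TP_jP_lO\eta_l}m\ \ (j\ne l),\qquad\langle\partial_j,\partial_j\rangle=\frac{|\eta_j|^2}m,\qquad Q\partial_l=\frac{QP_lO\eta_l}{\sqrt m}.$$
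The norms $\|\cdot\|_*$ of the right sides are at most $\sqrt{\alpha_j\alpha_l}$, $k^{-1/2}\le\beta_j$ and $\sqrt{p_l/k}$, respectively. So each edge has norm at most its weight.

Applying $Q\nabla_{\theta_1}$ to a monomial gives at most $R$ contributing terms. Each replaces an edge between signals $1$ and $l\ne1$ by $Q\partial_l$. This multiplies the product of the bounds by
$$\frac{\sqrt{p_l/k}}{\sqrt{\alpha_1\alpha_l}}=\frac{(p_1p_l)^{1/4}}{\alpha_1\sqrt k}\le\frac{\sqrt{d/k}}{\alpha_1}. \tag{5}$$
Let $G_J(\eta)$ be the sum of all resulting polynomials with index set $J$. Put $H=\sum_JH_{G_J}$. It satisfies the identity in (2).

Every monomial of $G_J$ uses variables from each column in $J\setminus\{1\}$ and from no column outside $J$. By Lemma IV.3(ii), the $H_{G_J}$ are orthogonal given $O$.

*Step 3: the cost of a signal.* Consider a proper monomial, and attach a factor $\rho$ to each vertex. Let $R_j$ be the total degree of the vertices with signal index $j$. These vertices contribute at most
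$$\rho\alpha_j^2\,\beta^{(R_j-8)_+/2}.$$
If there is one such vertex, this holds because four of its half-edges go to other signals. If there are several, then $R_j\ge8$, the contribution is at most $\rho^2\beta_j^{R_j/2}$, and (1) applies. Therefore
$$\rho^sw_{\max}\le\beta^{(R-8|J|)_+/2}\prod_{j\in J}\rho\alpha_j^2. \tag{6}$$

*Step 4: summation.* At most $(2R)^R$ terms of (4) have a given $J$ and $R$. Since $R\le D+1$, this count and all the factors $R^{O(R)}D^{O(R)}$ from Lemmas IV.2 and IV.3 are together at most $\Lambda^R$. Here $\Lambda=D^{C_1}$ for an absolute constant $C_1$. Take $C$ so large that $\Lambda\sqrt\beta\le1/2$. By (5) and (6),
$$(\mathbb E|H_{G_J}|^2)^{1/2}\le\frac{m\sqrt{d/k}}{\alpha_1}\prod_{j\in J}\rho\alpha_j^2\sum_R\Lambda^R\beta^{(R-8|J|)_+/2}\le\frac{3m\sqrt{d/k}}{\alpha_1}\prod_{j\in J}\Lambda^8\rho\alpha_j^2 .$$
Squaring and summing over $J\supsetneq\{1\}$ gives
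$$\mathbb E|H|^2\le9kd\,\alpha_1^2\Lambda^{16}\big(e^{\Lambda^{16}\tau}-1\big).$$
For large $C$ we have $\Lambda^{16}\tau\le1$ and $54\Lambda^{32}\alpha_1^2\le1$. This proves (2). ∎

**Proof of Corollary III.2.** In (a), take $\lambda=1$. Then $\tau\le m^{-c/2}$.

In (b), each row space is the direct sum of the row space of $F$ and a uniformly random $p_v$-dimensional subspace of its orthogonal complement. These subspaces are independent given $F$. Two independent random unit vectors in the complement have squared inner product $O(L^2/d)$ w.o.p. Since $n\le m^4$, all overlaps are at most $p_f+O(L^2p^2/d)$ w.o.p. Take $\lambda$ to be a large constant times $L^2\omega/p$. Then $\lambda p\ge p^2/d\ge k/m$ and $\tau\lesssim L^4m^{-c/2}$. ∎

For tightness we use the following consequence of [16, Theorem 1.1].

**Lemma IV.4 ([16]).** *Let $a_1,\dots,a_d$ be orthonormal. Suppose every square unfolding of a 4-tensor $E$ has norm $O(\log^{-3}d)$. Given $\sum_ia_i^{\otimes4}+E$, a polynomial-time algorithm finds all the $a_i$, up to sign and with error $o(1)$, with probability $1-o(1)$.*

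**Proof of Theorem III.3.** Split each sensor into four blocks $\Phi^{(a)}$ of $q=\lfloor p/4\rfloor$ rows, and put $u^a=\Phi^{(a)T}\Phi^{(a)}y/q$. Given $y$, these vectors are independent, with mean $y$ and second moment $(1+1/q)yy^T+|y|^2I/q$. Hence $T=u^1\otimes u^2\otimes u^3\otimes u^4$ has mean
$$\mathbb Ey^{\otimes4}=(\rho/5-\rho^2/3)\sum_ia_i^{\otimes4}+\text{a known tensor}.$$

W.o.p. $|y|^2\le2k$ and $|u^a|^2\lesssim kd/p$. Truncating to this event changes the mean negligibly. For any square unfolding, the variance parameter of one summand is then at most a constant times
$$(kd/p)^2\,\big\|\mathbb E(yy^T+(k/p)I)^{\otimes2}\big\|\lesssim(kd/p)^2(k^2/d+k^2/p^2)\lesssim d^2k^4/p^4 .$$
By Bernstein's inequality, the average of $T$ over half of the signals has error
$$O\Big(\frac{Ldk^2}{p^2\sqrt n}+\frac{L^2k^2d^2}{p^2n}\Big)=O(\rho L^{-5}).$$
Apply Lemma IV.4 and round to the nearest orthogonal matrix $\tilde A$. After matching signs and order, $\|\tilde A-A\|_F^2=o(d)$.

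For a signal in the other half, w.o.p. $|\tilde A^T(u^1-y)|_\infty\le t$, where $t=O(L\sqrt{k/p})=o(1)$. Soft-threshold $\tilde A^Tu^1$ at level $t$ and multiply by $\tilde A$. The error in coefficient $i$ is at most $\min\{2t,|\langle\tilde a_i,y\rangle|\}$. So the squared error is at most $8kt^2+|(\tilde A^TA-I)x|^2$, which has mean $o(k)$.

Exchange the two halves and apply Markov's inequality. The result follows because $\|Y\|_F^2\gtrsim nk$ w.o.p. ∎

## V. Efficient BCS under Hybrid Measurements

This section proves Theorem III.1. The algorithm first factorizes the common measurements exactly, which reveals $X$. The varying measurements then form a linear system for $A$.

Scale $F$ to have variance $1/p_f$. Standard Gaussian concentration shows that w.o.p. the entries of $A^TF^TFA-A^TA$ are $O(L/\sqrt{p_f})$ and that $\|FA\|\lesssim\|A\|+\|A\|_F/\sqrt{p_f}$. Fix such an $F$.

Rescale the atoms, and inversely the rows of $X$, so that $B=FA$ has unit columns. A non-zero entry $\xi_i$ of row $i$ is now uniform on $[-s_i,s_i]$ with $s_i=1+O(\varepsilon)$. We observe $w_j=Bx_j$, where
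$$|\langle b_i,b_l\rangle|\lesssim\varepsilon/k\quad(i\ne l),\qquad1\le\|B\|\le\kappa:=C_0\varepsilon\sqrt m/k .$$
It follows that
$$k\rho\lesssim\varepsilon^2,\qquad\rho\kappa^2\lesssim\varepsilon^2/k,\qquad\rho\sqrt m\,\kappa\lesssim\varepsilon,\qquad\|B_S^TB_S-I\|\lesssim\varepsilon\ \text{ for }|S|\le4k. \tag{7}$$
For a fixed vector $c$ and a random code $x$ with support $S$, scalar concentration gives w.o.p.
$$|S|\le2k,\qquad|\langle c,x\rangle|\lesssim L^2(|c|_\infty+\sqrt\rho\,|c|),\qquad\sum_{i\in S}|c_i|\lesssim\rho\sqrt m\,|c|+L^2|c|_\infty. \tag{8}$$

We use $O(L)$ disjoint batches of $N=\lceil mL^{20}\rceil$ signals, all among the first $\lceil mL^{22}\rceil$. When analyzing a sum, we set a summand to zero if one of its w.o.p. bounds fails. W.o.p. this leaves the sum unchanged. It changes expectations by less than any power of $1/m$, and we omit these errors.

### A. Initializing the compressed dictionary

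Define the norm
$$\|\Delta\|_\circ=\max\{\max_i|\Delta_i|,\ \sqrt\rho\,\|\Delta\|\}.$$
Call $\tilde B$ *$\delta$-good* if $\|\tilde B-B\|_\circ\le\delta$ and $\|\tilde B\|\le2\kappa$.

**Lemma V.1.** *From two batches we can compute, w.o.p., a matrix that is $L^{-5}$-good after reordering the atoms and changing their signs.*

*Proof.* For each $u$ in the first batch, form the following sum over the second batch:
$$M_u=\frac1{N\rho}\sum_j\mathbf 1\{|\langle w_u,w_j\rangle|>\tfrac12\}\,w_jw_j^T .$$
By (8), $|(B^TB-I)x_u|_\infty\lesssim L^2\varepsilon/\sqrt k$. A second use of (8) gives $|\langle w_u,w_j\rangle-\langle x_u,x_j\rangle|\le\eta$, where $\eta$ is a constant times $L^{-6}$. Given $x_u$, the mean of $M_u$ thus lies between $B\Sigma(\frac12+\eta)B^T$ and $B\Sigma(\frac12-\eta)B^T$ in the semidefinite order, where
$$\Sigma(t)=\rho^{-1}\mathbb E\big[\mathbf 1\{|\langle x_u,x\rangle|>t\}\,xx^T\big].$$

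Let $S_u$ be the support of $x_u$. Coordinates outside $S_u$ are centered and independent of the indicator. They form a separate diagonal block with entries $O(k\rho)$, which contributes $O(k\rho\kappa^2)=O(\varepsilon^2)$.

On the block $S_u$ we have $xx^T\preceq|S\cap S_u|\operatorname{diag}(x_i^2)$. Hence the event $|S\cap S_u|\ge2$ contributes $O(k\rho)$. The event $|S\cap S_u|=1$ contributes a diagonal matrix with entries $c_{ui}+O(\eta)$, where
$$c_{ui}=\mathbb E\big[\xi_i^2\,\mathbf 1\{|x_{iu}\xi_i|>\tfrac12\}\big].$$

The summands of $M_u$ are positive semidefinite with norm $O(m/N)$, and their sum has mean of norm $O(1)$. Bernstein's inequality gives $M_u=\sum_{i\in S_u}c_{ui}b_ib_i^T+O(\eta)$. By (7),
$$M_uM_v=\sum_{i\in S_u\cap S_v}c_{ui}c_{vi}\,b_ib_i^T+O(\eta). \tag{9}$$

Accept the pair $(u,v)$ if the first singular value of $M_uM_v$ is at least $1/50$ and the second is at most a large constant times $\eta$. For an accepted pair, (7) shows that all but one of the coefficients in (9) are $O(\eta)$. Its top singular vector is therefore within $O(\eta)$ of some $\pm b_i$.

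Conversely, $|x_{iu}|\ge3/4$ implies $c_{ui}\ge1/5$. For each $i$ there are w.o.p. $\Omega(N\rho)$ such signals. Pair them off. Each pair independently has $S_u\cap S_v=\{i\}$ with probability at least $1-k\rho$. So w.o.p. every atom is found.

Keep a maximal family of the singular vectors with pairwise inner products below $1/2$ in absolute value. By convex programming, find a matrix of norm at most $2\kappa$ whose columns are within $L^{-5}/2$ of them. The matrix $B$ is strictly feasible, and every solution is $L^{-5}$-good by (7). ∎

### B. Refining the compressed dictionary

Let $\tilde B=B+\Delta$ be $\delta$-good, with $m^{-11}\le\delta\le L^{-5}$.

**Lemma V.2.** *Given a fresh $w=Bx$, we can compute $\tilde x$ such that, w.o.p., $\operatorname{supp}\tilde x\subseteq S$ and $|\tilde x-x|_\infty\le t$, where $t$ is a constant times $L^2\delta$. Also $\|\tilde B_S\|\le2$ w.o.p.*

*Proof.* By (7) and (8), w.o.p.
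$$\max_i\sum_{l\in S}|(\tilde B^T\tilde B-I)_{il}|\le\tfrac18,\qquad|\tilde B^T\Delta x|_\infty\le\zeta,$$
where $\zeta$ is a constant times $L^2\delta$. The first bound gives $\|\tilde B_S\|\le2$.

Start with $\tilde x=0$ and the error bound $e=2$. Suppose $\tilde x$ is supported in $S$ and $|\tilde x-x|_\infty\le e$. Then
$$\tilde x+\tilde B^T(w-\tilde B\tilde x)=x+(I-\tilde B^T\tilde B)(\tilde x-x)-\tilde B^T\Delta x$$
is within $e/8+\zeta$ of $x$ in every coordinate. Set to zero all entries of magnitude at most $e/8+\zeta$. The result is supported in $S$ and has error at most $e/4+2\zeta$. After $O(L)$ rounds the error is at most $4\zeta$. ∎

**Lemma V.3.** *From $\tilde B$ and a fresh batch we can compute, w.o.p., a $(\delta/2)$-good matrix.*

*Proof.* Let $\phi$ be soft thresholding at $1/2$. Put $\gamma=\rho\,\mathbb E[\xi\phi(\xi)]$ for $\xi$ uniform on $[-1,1]$. For each signal define $r=w-\tilde B\tilde x$ and $\psi=\phi(\tilde B^Tw)$. Set
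$$\hat B=\tilde B+\frac1{N\gamma}\sum_jr_j\psi_j^T .$$
With $v=\tilde x-x$ we have $r=-\Delta x-\tilde Bv$.

The variable $\nu_i=\sum_{l\ne i}\langle\tilde b_i,b_l\rangle x_l$ is independent of $x_i$. It has variance $O(\varepsilon^2/k)$, and w.o.p. $|\nu_i|<1/2$. We can thus write $\psi=\psi^0+\psi'$ with
$$\psi^0_i=\phi(\langle\tilde b_i,b_i\rangle x_i),\qquad|\psi'_i|\le|\nu_i|\,\mathbf 1\{i\in S\}.$$
Cauchy–Schwarz over $S$ gives $\|\mathbb E\psi'\psi'^T\|\lesssim\rho\varepsilon^2$. Hence $\|\mathbb E\psi\psi^T\|\lesssim\rho$.

For every unit vector $z$, (7) gives
$$\mathbb E\langle z,\Delta x\rangle^2\lesssim\delta^2,\qquad\mathbb E\Big(\sum_{l\in S}|\langle z,\tilde b_l\rangle|\Big)^2\lesssim(\rho\sqrt m\,\kappa)^2+\rho\kappa^2\lesssim\varepsilon^2. \tag{10}$$
Both bounds also hold conditionally on $i\in S$, provided the term $l=i$ is omitted from the second. Now
$$\mathbb E\hat B-B=\Delta\big(I-\gamma^{-1}\mathbb Ex\psi^{0T}\big)-\gamma^{-1}\mathbb E[\Delta x\psi'^T]-\gamma^{-1}\mathbb E[\tilde Bv\psi^T].$$
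We bound the three terms in $\|\cdot\|_\circ$.

1. The matrix in parentheses is diagonal with entries $O(\delta+\varepsilon)$. So the first term is $o(\delta)$.
2. By (10) and Cauchy–Schwarz, the second term has spectral norm $O(\varepsilon\delta/\sqrt\rho)$. The conditional form of (10) shows that its columns are $O(\varepsilon\delta)$.
3. We have $|\langle z,\tilde Bv\rangle|\le t\sum_{l\in S}|\langle z,\tilde b_l\rangle|$. So the third term has spectral norm $O(\varepsilon t/\sqrt\rho)$. Its column $i$ is $e_i\tilde b_i+O(\varepsilon t)$, where $e_i=\gamma^{-1}\mathbb Ev_i\psi_i=O(t)$. By (7), it equals $B\operatorname{diag}(e)$ up to an error of $O(\varepsilon t+\delta t)=o(\delta)$ in $\|\cdot\|_\circ$.

Next we bound the fluctuation. The signs of $x$ are random, so Hoeffding's inequality for vector sums gives $|\Delta x|\lesssim L\sqrt k\,\delta$ w.o.p. Therefore $|r|\lesssim\sqrt k\,t$. Also $|\psi_i|\lesssim\mathbf 1\{i\in S\}$, and $\|\mathbb Err^T\|\lesssim\delta^2$ by (10).

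The matrix $r\psi^T$ thus has norm $O(kt)$ and variance parameter $O(kt^2)$. For one of its columns, these quantities are $O(\sqrt k\,t)$ and $O(\rho kt^2)$. Bernstein's inequality gives
$$\|\hat B-\mathbb E\hat B\|_\circ\lesssim tL\sqrt{m/N}=o(\delta).$$

We conclude that $\hat B=B(I-\operatorname{diag}e)+E$, with $\|E\|_\circ=o(\delta)$ and $e_i=o(1)$. After normalization, column $i$ differs from $b_i$ by $E_i/|\hat b_i|+O(|E_i|)\,b_i$. Since $\sqrt\rho\,\|B\|\le1$, the normalized matrix is within $o(\delta)$ of $B$ in $\|\cdot\|_\circ$.

Finally, find a matrix of spectral norm at most $2\kappa$ within $\delta/4$ of the normalized matrix in $\|\cdot\|_\circ$. This convex program contains a ball of inverse-polynomial radius around $B$, so it can be solved in polynomial time. Every solution is $(\delta/2)$-good. ∎

After $O(L)$ rounds we have an $m^{-10}$-good matrix. One more batch gives unlimited precision.

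**Lemma V.4.** *With probability $1-O(1/m)$, a fresh batch allows $B$ to be computed to any accuracy $2^{-h}$ in $\mathrm{poly}(m,h)$ operations.*

*Proof.* Here $X$ denotes the codes of this batch. With the stated probability, all its non-zero entries exceed $m^{-5}$ in magnitude. Lemma V.2 then finds all supports exactly, and we know $(B,X)$ to Frobenius distance $O(m^{-9})$.

On matrices $X'$ with these supports, consider the quadratic map
$$(B',X')\mapsto\big(B'X',\ (|b'_i|^2)_i\big).$$
Its value at $(B,X)$ is known. We bound its Jacobian there from below.

Let $\Pi_S$ project onto the orthogonal complement of the span of $B_S$. If $\Delta_i\perp b_i$ for all $i$ and $|S|\le2k$, then (7) gives
$$\mathbb E\big[|\Pi_S\Delta x|^2\,\big|\,S\big]\gtrsim\sum_{i\in S}|\Pi_S\Delta_i|^2\ge\sum_{i\in S}\Big(|\Delta_i|^2-2\sum_{l\in S\setminus i}\langle b_l,\Delta_i\rangle^2\Big).$$
Averaging over $S$ gives $\Omega(\rho)\|\Delta\|_F^2$, because $\rho\kappa^2=o(1)$. Each of these quadratic forms in $\Delta$ has norm $O(k)$. By Chernoff's inequality, w.o.p. all such $\Delta$ satisfy
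$$\sum_j|\Pi_{S_j}\Delta x_j|^2\gtrsim N\rho\,\|\Delta\|_F^2. \tag{11}$$

Suppose the Jacobian sends $(\Delta,U)$ to a vector $\big(\Delta X+BU,\,(2\langle b_i,\Delta_i\rangle)_i\big)$ of norm at most one. The components of the $\Delta_i$ along the $b_i$ have total norm at most one. Since $\Pi_{S_j}Bu_j=0$ and $\|X\|\le m$, (11) gives $\|\Delta\|_F\lesssim m$. Then (7) gives $\|U\|_F\lesssim m^2$.

The least singular value of the Jacobian is therefore $\Omega(m^{-2})$. The second derivative is $O(1)$, so a Gauss–Newton step takes an error $e\lesssim m^{-9}$ to $O(m^2e^2)$. The iteration converges quadratically. ∎

### C. Recovering the dictionary and the signals

The following lemma is proved in the Appendix.

**Lemma V.5.** *If $n\ge m\lceil d/p_v\rceil$, then with probability $1-O(1/m)$ the linear map $A'\mapsto(V_jA'x_j)_j$ has least singular value at least $e^{-\mathrm{poly}(m)}$.*

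**Proof of Theorem III.1.** Lemmas V.1–V.4 give $B$ to any precision. W.o.p. every code is $2k$-sparse.

Let $B_0$ be the first $p_0$ rows of $B$, multiplied by $\sqrt{p_f/p_0}$. The restricted isometry constant of $A$ of order $4k$ is $O(\varepsilon)$. Multiplying by a normalized Gaussian matrix with $CkL$ rows raises it by at most $1/10$ w.o.p. [19]. Whenever this constant is below $1/3$, basis pursuit recovers all $2k$-sparse vectors with error proportional to the measurement error [20].

Apply this with our approximation of $B_0$, treating the approximation error as measurement error. It gives every column of $X$ to any precision.

By Lemma V.5, polynomially many additional digits of $X$ suffice to solve $V_jAx_j=V_jy_j$ by least squares to the required accuracy. Output $A$, $X$ and $AX$. ∎

## VI. Conclusion

The fixed part of a hybrid sensor has a computational role. About $k^2$ common rows make BCS solvable in polynomial time at the parameter count. Below that overlap, no non-adaptive design lets low-degree estimators approach the count. Three questions remain: whether adaptive sensors can avoid the $k^2$ barrier, what the exact sample exponent is for intermediate overlaps, and whether the lower bound follows by reduction from a standard hardness assumption.

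## Appendix

### A. Proof of Lemma IV.1

Put $t_{ia}=\langle o_i,u_a\rangle$ and $Z_b=\sum_lt_{lb}^{r_b}$. Haar measure is invariant under rotations of columns $i$ and $l$. Hence the operator $\langle o_l,\nabla_{o_i}\rangle-\langle o_i,\nabla_{o_l}\rangle$ sends every smooth function to one of mean zero. Apply it to $t_{la}G(t)$, sum over $l\ne i$ and use $\sum_lo_lo_l^T=mI$. This gives
$$(m-1)\,\mathbb E[t_{ia}G]=\mathbb E[\mathcal DG],\qquad\mathcal D=m\sum_bg_{ab}\frac\partial{\partial t_{ib}}-\sum_{l,b}t_{la}t_{ib}\frac\partial{\partial t_{lb}} .$$

For a polynomial $U$ in the $t$'s, let $c(U;T)$ be the joint cumulant of $U$ and $(Z_b)_{b\in T}$. Take $G=U\exp\sum_bz_bZ_b$, divide by $\mathbb E\exp\sum_bz_bZ_b$, and extract the coefficient of $\prod_{b\in T}z_b$. The result is
$$(m-1)\,c(t_{ia}U;T)=c(\mathcal DU;T)+\sum_{b\in T}c(U\,\mathcal DZ_b;T\setminus b). \tag{12}$$

For a monomial $W$ of even degree, define the *size* of $(W,T)$ as $h=\deg W+\sum_{b\in T}r_b$ and its *level* as $h/2+|T|$. Let $M_\ell$ be the largest absolute coefficient sum of $c(W;T)$, as a polynomial in the $g_{ab}$, over size at most $R$ and level at most $\ell$. Pairs with $W=1$ give at most one, and $M_0=1$. Otherwise write $W=t_{ia}U$ and use (12), in which no term has larger size.

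- The first part of $\mathcal DU$ lowers the level and has coefficient sum at most $mR$.
- The second part keeps the level and has coefficient sum at most $R$.
- The sum over $b$ lowers the level and has coefficient sum at most $2mR$.

So either $M_\ell=1$ or $(m-1)M_\ell\le RM_\ell+3mRM_{\ell-1}$. As $m\ge4(R+1)$, both cases give $M_\ell\le4RM_{\ell-1}$. Finally, $K=\sum_ic(t_{i1}^{r_1};\{2,\dots,s\})$ is a sum of $m$ terms of level at most $R$. ∎

### B. Proof of Lemma IV.2

Fix a vertex $a$ and write $u=u_a$ and $r=r_a$. Homogeneous polynomials of degree $r$ in $u$ decompose as
$$\bigoplus_{b=0}^{r/2}|u|^{2b}\,\mathcal H_{r-2b},$$
where $\mathcal H_t$ is the space of harmonic forms of degree $t$. The operator $T=|u|^2\nabla_u^2$ acts on summand $b$ as multiplication by $\mu_b=2b(m+2r-2b-2)$. These numbers lie in $[0,2mr]$ and differ by at least $2m$. The projector onto the summands with $b\le r/2-2$ is
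$$\Pi_a=\sum_{b\le r/2-2}\ \prod_{b'\ne b}\frac{T-\mu_{b'}}{\mu_b-\mu_{b'}} .$$
Its range is the kernel of $(\nabla_u^2)^{r/2-1}$, and it annihilates every multiple of $|u|^{r-2}$.

Now $(\nabla_u^2)^{r/2-1}Z_r(u)$ is a constant multiple of $Z_2(u)$, which is deterministic. Hence $(\nabla_u^2)^{r/2-1}K=0$, that is, $\Pi_aK=K$. The $\Pi_a$ commute, and their product annihilates every improper monomial. Therefore
$$K=\Pi_1\cdots\Pi_sK_{\mathrm{proper}},$$
where $K_{\mathrm{proper}}$ consists of the proper terms of $K$. By Lemma IV.1, $\|K_{\mathrm{proper}}\|_w\le m(4R)^Rw_{\max}$.

It remains to bound $\Pi_a$ in the weighted norm. Take a monomial with $b$ loops at $a$. The operator $T$ returns $\mu_b$ times that monomial, plus at most $r^2$ monomials in which two factors $g_{ac}g_{ac'}$ are replaced by $g_{aa}g_{cc'}$. Such a replacement reconnects four half-edges. By (1), each of their weights grows by a factor of at most $m^{1/4}$.

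Thus $T$ has norm at most $2mr+mr^2$. Each fraction in $\Pi_a$ has norm at most $r^2$, and $\Pi_a$ has norm at most $r^{2r}$. The product over $a$ is at most $R^{2R}$, which proves the lemma. ∎

### C. Proof of Lemma IV.3

Let $x$ be one entry of $X$ and let $g$ be a univariate polynomial of degree at most $D$. Expansion in Legendre polynomials gives
$$\sup_{[-1,1]}|g|\le(D+1)\Big(\tfrac12\int_{-1}^1g^2\Big)^{1/2}\le(D+1)\rho^{-1/2}(\mathbb Eg(x)^2)^{1/2}.$$
Markov's inequality for polynomials gives $\sup|g^{(r)}|\le D^{2r}\sup|g|$. For $r\ge1$, the functional $g\mapsto\mathbb Eg^{(r)}(x)$ is therefore represented by a polynomial $h_r$ with
$$\mathbb Eg^{(r)}(x)=\mathbb E[h_r(x)g(x)],\qquad\mathbb Eh_r^2\le D^{8r}/\rho .$$
Taking $g=1$ shows that $\mathbb Eh_r=0$.

Put $h_0=1$ and $H_G=\sum_\gamma G_\gamma\prod_{i,j}h_{\gamma_{ij}}(x_{ij})$. The required identity holds on monomials $g$ by independence, and hence for all $g$.

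Products with different supports are orthogonal, which gives (ii). At most $2^e$ multi-indices of degree $e$ have a given support, so Cauchy–Schwarz gives (i). For (iii), a monomial of degree $e$ has at most $e^2$ factorizations into degrees $e-2$ and $2$, and the weight $\rho^{-|\operatorname{supp}\gamma|}$ is submultiplicative. Apply Cauchy–Schwarz again. ∎

### D. Proof of Lemma V.5

Partition the $d$ coordinates into $\lceil d/p_v\rceil$ blocks of sizes $d_g\le p_v$. Give each block its own group of $m$ signals, and keep the first $d_g$ rows of $V_j$ for these signals. This selects a square system of order $md$.

The support pattern of a group is a random bipartite graph with edge probability at least $L^2/m$. By the usual union bound over violations of Hall's condition, it has a perfect matching w.o.p. Condition on such supports.

The determinant is a polynomial with integer coefficients and degree $2md$ in the entries of the $V_j$ and the non-zero entries of $X$. It is not zero. Indeed, set the codes of each group to the permutation matrix of its matching, and set the selected rows to the coordinate vectors of its block. The system then reads each entry of $A'$ exactly once.

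The variables are independent, polynomially many, and have bounded densities. A univariate polynomial of degree $e$ with leading coefficient $a$ has modulus at least $|a|\theta^e$ outside a set of length $2e\theta$. Apply this one variable at a time, each time passing to the leading coefficient, with $\theta$ a sufficiently small inverse polynomial in $m$. The last coefficient is a non-zero integer. So the determinant has modulus at least $\theta^{2md}$ with probability $1-O(1/m)$.

The square system has polynomially bounded norm w.o.p., which gives the bound on its least singular value. Adding the remaining equations cannot decrease it. ∎
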